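# Random effects efficiency without the random effects assumption: nonparametric panel data models with smoothly distributed regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise estimation in short nonparametric panels with strictly exogenous idiosyncratic errors and individual effects that may be correlated with the regressors. Suppose that the distribution of each regressor, given the effect and the other regressors, is smoother than the regression function. Under regularity conditions, a two-step estimator is then as efficient as any estimator that knows the joint distribution of effects, regressors and errors. For conditionally i.i.d. regressors and normal idiosyncratic errors, we locate the threshold exactly. If the regression function has smoothness $\beta$ and the joint density of two regressors has smoothness $\gamma$, the local minimax risk in a balanced panel is that of a known distribution when $\gamma>2\beta$, and that of within estimation when $\gamma<2\beta$. Above the threshold, it suffices to observe a slowly enough vanishing fraction of the units more than once.

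*Keywords:* Nonparametrics; Panel data; Random effects; Fixed effects; Minimax efficiency

*JEL classification:* C13; C14; C23

## 1. Introduction

The reason to treat individual effects as random is efficiency. Lin and Carroll (2000) showed that conventional weighted kernel estimators do not realize this gain. Ruckstuhl et al. (2000), Wang (2003), Su and Ullah (2007) and Su et al. (2013) construct estimators that do, and Chen et al. (2008) study linear minimax efficiency. These estimators are in general inconsistent when the effects are correlated with the regressors. Fixed effects estimators, such as those of Henderson et al. (2008) and Mammen et al. (2009), remain consistent but discard the variation between units. In linear models the resulting trade-off between efficiency and robustness is unavoidable; see Mundlak (1978), Hausman (1978) and Armstrong et al. (2025).

We show that the trade-off can disappear in the nonparametric model, and we determine when it does. There are three results. First, if the conditional distribution of the regressors is smoother than the regression function, the efficiency bound for a *known* distribution of the effects is attained with correlated effects of unknown distribution. The random effects assumption then has no first order value. Second, for conditionally i.i.d. regressors and normal idiosyncratic errors, the condition can be placed on observables alone. The joint density of two regressors should be more than twice as smooth as the regression function. If it is less than twice as smooth, within estimation is minimax, constant included. Third, above this threshold, units observed only once are fully informative even when a moderately small vanishing fraction of units is observed repeatedly. Within estimators then converge at a suboptimal rate. We know of no earlier result that gives random effects efficiency under correlated effects.

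Several ingredients have precedents. Kallus et al. (2018) use a small unconfounded sample to learn a simple bias function, and Cai and Pu (2024) derive minimax rates for a related transfer problem. Guan et al. (2023) assume that spatial confounding vanishes at high frequencies, a property that we derive from the distribution of the regressors. Our second step uses score matching (Cox, 1985; Hyvärinen, 2005). It is related to the estimator of Young et al. (2026), who recenter an estimated score on a wide window in an exogenous cross section. We use the wide window to remove endogeneity as well.

Section 2 defines the estimator, Section 3 states the results, and Section 4 illustrates the gains. Proofs are in the Appendix.

## 2. The estimator

The model is

$$y_{it}=m(z_{it})+u_i+v_{it},\qquad z_{it}\in[0,1]^q. \tag{2.1}$$

There are $n_1$ panel units observed for $t=1,\dots,T$, where $T\ge2$ is fixed and $n_1\to\infty$. There are also $n_0\ge0$ singletons, whose only period is labeled $t=0$. The balanced panel has $n_0=0$. Put $n=n_0+n_1$, $n_t=n_1$ for $t\ge1$, and $\varepsilon_{it}=u_i+v_{it}$. Let $y_i,z_i,\varepsilon_i$ collect the observations of unit $i$, and let $z_{i,-t}$ omit period $t$. The effects carry the intercept, so we normalize $\int m=0$.

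Fix an interior point $z$, a bandwidth $h$ and a vector $K$ of bounded, compactly supported functions. We first estimate

$$\theta_K=\int K(x)\,m(z+hx)\,dx .$$

If $K$ is the equivalent kernel of a local linear fit, $\theta_K$ is $(m(z),h\dot m(z)')'$ plus the usual smoothing bias.

Choose $\alpha>0$ and a large integer $\Lambda$. Let $V_b$ consist of the functions that are polynomials of degree less than $\alpha$ on each cube of a regular grid of side $b$. The within series estimator $W_b[y]$ minimizes $\sum_{i,t}(y_{it}-a_i-a(z_{it}))^2$ over constants $a_i$ and over $a\in V_b$ with $\int a=0$. The two steps are these.

1. Let sample I be the singletons if $n_0\ge n/2$, and otherwise the first-period observations of half the panel units. Let sample II be the remaining panel units. Put $\delta=1/\lceil\Lambda/h\rceil$ and $b=1/\lceil n_1^{1/(2\alpha+q)}\rceil$. Let $\hat\mu\in V_\delta$ be the least squares fit on sample I. Using sample II, set
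$$\tilde m=\hat\mu-\textstyle\int\hat\mu+W_b[\,y_{it}-\hat\mu(z_{it})\,]. \tag{2.2}$$

2. For each $t$, let $\mathcal S_t$ be the set of all units with $z_{it}\in z+[-\Lambda h,\Lambda h]^q$. Write $o_{it}=(y_i,z_{i,-t})$, and let $\psi_1,\psi_2,\dots$ list the functions $\sin\omega'o$ and $\cos\omega'o$ with rational $\omega$. Let $\hat c_t=\sum_{j\le\Lambda}\hat\lambda_j\psi_j$ maximize
$$\frac1{|\mathcal S_t|}\sum_{i\in\mathcal S_t}\Big\{2\frac{\partial c}{\partial y_t}(o_{it})-c(o_{it})^2\Big\}-\frac{|\lambda|^2}{\Lambda}. \tag{2.3}$$
Let $\hat e_{it}$ be the residuals from regressing $\hat c_t(o_{it})$, $i\in\mathcal S_t$, on the polynomials in $z_{it}$ of degree less than $\alpha$. Then
$$\hat\theta_K=\int(\Pi K)(x)\,\tilde m(z+hx)\,dx+\frac1{\hat{\mathcal I}h^q}\sum_t\sum_{i\in\mathcal S_t}K\Big(\frac{z_{it}-z}{h}\Big)\hat e_{it}. \tag{2.4}$$

Here $\Pi$ is the $L^2$ projection onto polynomials of degree less than $\alpha$ on $[-\Lambda,\Lambda]^q$. The normalizer $\hat{\mathcal I}$ is the larger of $n/\Lambda$ and $(2\Lambda h)^{-q}\sum_t\sum_{i\in\mathcal S_t}\partial\hat c_t(o_{it})/\partial y_t$. Empty sets $\mathcal S_t$ are skipped.

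The idea is to split $m$ by frequency. Correlated effects add $E(u_i\mid z_{it}=x)$ to the regression function. If this function is smoother than $m$, it is a polynomial on the window up to a negligible error, and the residuals $\hat e_{it}$ are free of it. The polynomial part of $m$ is removed along with it and must be restored from the within variation. That part is an average over a wide window, so it adds little variance.

## 3. Asymptotic properties

For $s>0$, let $[g]_s$ be the largest Hölder seminorm, of exponent $s-\lceil s\rceil+1$, among the derivatives of $g$ of order $\lceil s\rceil-1$. Put $\|g\|_s=\sup|g|+[g]_s$. Fix constants $\beta,L,C_0>0$.

**A1.** $\int m=0$, $\sup|m|\le C_0$ and $[m]_\beta\le L$.

**A2.** Units are independent, and identically distributed within each of the two groups. The $v_{it}$ are i.i.d. and independent of all effects and regressors. They have mean zero, variance $\sigma_v^2$ and a fixed, positive, absolutely continuous density $p$ with finite Fisher information. Also $E(u_i^2\mid z_{it})\le C_0$.

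**A3.** The densities $f_t$ of $z_{it}$ and $f_{st}$ of $(z_{is},z_{it})$, $1\le s\ne t\le T$, lie between $1/C_0$ and $C_0$. Also $|f_t(x)-f_t(x')|\le C_0|x-x'|^{1/C_0}$.

**A4.** For every $t$ and every $c$ with $E\,c(u_i,z_{i,-t})^2\le1$,
$$\big\|E\{c(u_i,z_{i,-t})\mid z_{it}=\cdot\,\}\big\|_\alpha\le C_0 .$$

Given A3, Assumption A4 holds with some constant whenever the conditional density of $z_{it}$ given $(u_i,z_{i,-t})$ has a square integrable $\|\cdot\|_\alpha$ norm. It allows serially dependent regressors and strongly correlated effects.

Let $P$ denote the pair of laws of $(u_i,z_i)$ in the two groups. With $\ell=-p'/p$, the score for a shift in $y_{it}$ when $P$ and $p$ are known is $S_{it}=E\{\ell(v_{it})\mid\varepsilon_i,z_i\}$. Define

$$I_t=E(S_{it}^2\mid z_{it}=z),\qquad \mathcal I_n=\sum_{t=0}^Tn_tf_t(z)I_t .$$

Fix a derivative $\partial^\nu$ with $0\le|\nu|<\beta$, and put $\kappa=2(\beta-|\nu|)/(2\beta+q)$. For a class $\mathcal P$ containing $P$, the local minimax risk is

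$$R_n(\eta)=\inf_{\hat\theta}\ \sup_{m}\ \sup_{P'\in\mathcal P:\ d(P',P)\le\eta}E\{\hat\theta-\partial^\nu m(z)\}^2 .$$

The infimum is over all estimators, $m$ ranges over A1, and $d$ is the larger of the Prokhorov distances in the two groups. Thus $R_n(0)$ is the risk when $P$ is known. We write $R_n\simeq a_n$ if the upper and lower limits of $R_n(\eta)/a_n$ both tend to one as $\eta\downarrow0$.

Finally, let $R_*\in(0,\infty)$ be the minimax squared error for $\partial^\nu g(0)$ in the white noise model $dY=g\,dx+dW$ on $\mathbb R^q$, over $\mathcal G=\{g:[g]_\beta\le L\}$.

**Theorem 3.1.** *Let $\mathcal P$ be the class defined by A2–A4, let $P\in\mathcal P$, and suppose that $\alpha>\beta$ and*

$$n_1^{\alpha/(2\alpha+q)}\big/\,n^{\beta/(2\beta+q)}\to\infty. \tag{3.1}$$

*(i) Let $h\asymp n^{-1/(2\beta+q)}$ and $\eta_n\to0$. If $\Lambda\to\infty$ slowly enough, then*

$$\sqrt{\mathcal I_nh^q}\,(\hat\theta_K-\theta_K)\xrightarrow{d}N\Big(0,\int KK'\Big), \tag{3.2}$$

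*uniformly over $m$ satisfying A1 and $P'\in\mathcal P$ with $d(P',P)\le\eta_n$.*

*(ii) $R_n(0)\sim R_*\mathcal I_n^{-\kappa}$ and $R_n\simeq R_*\mathcal I_n^{-\kappa}$.*

Three remarks are in order.

(a) Condition (3.1) is automatic in a balanced panel, and it allows $n_1/n\to0$ at a polynomial rate. The estimator (2.4) uses neither $P$ nor $p$. The uniformity in (i) covers local departures from random effects within $\mathcal P$, where pretest estimators break down.

(b) Let $\sigma_t^2=\operatorname{var}(u_i\mid z_{it}=z)$. The Cauchy–Schwarz inequality, applied to $S_{it}$ and linear combinations of $\varepsilon_i$, gives for $t\ge1$

$$I_t\ \ge\ \frac1{\sigma_v^2}\Big(1-\frac{\sigma_t^2}{\sigma_v^2+T\sigma_t^2}\Big)\ >\ \frac1{\sigma_v^2}\Big(1-\frac1T\Big). \tag{3.3}$$

The middle term is the precision that Wang (2003) obtains under random effects of variance $\sigma_t^2$. The last is that of within least squares (Lemma A.1).

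(c) Su and Ullah (2007, Theorem 3.1) report a variance proportional to $\tau^2$ for a freely chosen $\tau$. By (ii), this cannot hold uniformly in $m$ for small $\tau$. Their term $B_{13}$ contains the resmoothed first-step noise with coefficient $\tau\tilde p_d-1$, and it is negligible only when that coefficient vanishes. In their notation, (3.2) corresponds to $\tau^2=\sum_tf_t(z)/\sum_tf_t(z)I_t$.

Assumption A4 involves the unobserved effect. For conditionally i.i.d. regressors it can be replaced by a condition on the regressors alone.

**A5.** There is a latent type $w_i$, with the same law in both groups, given which the $z_{it}$ are i.i.d. with density $f(\cdot\mid w_i)$ and independent of $u_i$. The pair density $f^{(2)}(x,x')=E\{f(x\mid w_i)f(x'\mid w_i)\}$ satisfies $f^{(2)}\ge1/C_0$ and $\|f^{(2)}\|_\gamma\le C_0$.

The type may have any dimension. Apart from the moment bound in A2, the law of $u_i$ given $w_i$ is unrestricted, and it may differ between the groups. Let $f$ be the marginal density of $z_{it}$, and define the within information $\mathcal I_n^W=n_1(T-1)f(z)/\sigma_v^2$.

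**Theorem 3.2.** *Let $v_{it}$ be normal and let $\mathcal P$ be the class defined by A2 and A5. Let the center $P$ satisfy these assumptions with a constant smaller than $C_0$, and with $\sup_w\|f(\cdot\mid w)\|_\gamma<\infty$.*

*(i) If $\gamma>2\beta$ and (3.1) holds with $\alpha=\gamma/2$, then $R_n\simeq R_*\mathcal I_n^{-\kappa}$.*

*(ii) If $\gamma>2\beta$ and $\nu=0$, then for every $\eta>0$ and every sequence $n_0$,*
$$R_n(\eta)\asymp n^{-2\beta/(2\beta+q)}+n_1^{-\gamma/(\gamma+q)} .$$

*(iii) If $0<\gamma<2\beta$, then $R_n\simeq R_*(\mathcal I_n^W)^{-\kappa}$ for every sequence $n_0$.*

In a balanced panel, the between variation is therefore either fully usable or useless, according to the sign of $\gamma-2\beta$. Part (ii) shows that the exponent in (3.1) is sharp for estimating $m(z)$. We do not treat $\gamma=2\beta$.

Like other smoothness conditions, A4 and A5 cannot be certified from a sample, and the smoothness indices are taken as given. As a safeguard, one can truncate $\hat\theta_K$ at distance $A_nn_1^{-\beta/(2\beta+q)}$ from a rate-optimal within estimator, where $A_n\to\infty$ arbitrarily slowly. This preserves (3.2). If A4 fails, it retains the within rate up to the factor $A_n$.

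## 4. Numerical illustration

Let the regressors be i.i.d. uniform and $v_{it}\sim N(0,1)$. Given $z_i$, let $u_i$ be normal with variance $\sigma^2>0$ and an arbitrary infinitely differentiable mean. Then A4 holds for every $\alpha$, the first inequality in (3.3) is an equality, and $I_0=1/(1+\sigma^2)$.

The table gives $\mathcal I_n/\mathcal I_n^W$, the asymptotic variance of within estimation relative to (2.4) at the same kernel and bandwidth. The entries are computed from the formulas and are not simulation results.

| | $\sigma^2=1$ | $\sigma^2=0.25$ | $\sigma^2=0.1$ |
|---|---|---|---|
| $T=4$, $n_0=0$ | 1.07 | 1.17 | 1.24 |
| $T=2$, $n_0=0$ | 1.33 | 1.67 | 1.83 |
| $T=2$, $n_0=9n_1$ | 5.83 | 8.87 | 10.02 |

The gain depends on the variance of the effect that the regressors leave unexplained. For a given total variance of $u_i$, stronger correlation thus makes estimation more precise.

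## Appendix A

The letter $C$ denotes constants that do not depend on $n$, on $m$ or on the law within the class. A *good event* is determined by the regressors and has probability $1-O(n_1^{-k})$ for every $k$, uniformly. Since $\partial^\nu m(z)$ is bounded under A1, we truncate final estimators to its range. The complement of a good event then contributes negligibly to every risk below.

**Lemma A.1.** *Assume A2 and A3. Let $n_1b^q\ge n_1^{c}$ for some $c>0$, and let $V_b$ use polynomials of degree less than $s$. Put $d_0=(1-1/T)\sum_{t\ge1}f_t$. The following hold on a good event.*

*(a) $\|W_b[y]\|_\infty\le C\max|y_{it}|$, and $\|W_b[a(z_{it})]-a+\int a\|_\infty\le Cb^s\|a\|_s$.*

*(b) For each $x$, the squared weights of the linear statistic $W_b[y](x)$ sum to at most $C/(n_1b^q)$.*

*(c) If $h\to0$ and $b/h\to0$, the covariance of $\int K(x)W_b[v](z+hx)dx$ given the regressors is*
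$$\sigma_v^2\{n_1h^qd_0(z)\}^{-1}\Big\{\int KK'+o(1)\Big\}.$$

**Proof.** Let $\Pi_b$ be the $L^2(dx)$ projection onto $V_b$. It is bounded on $L^1$ and $L^\infty$ uniformly in $b$. On $V_b^0=\{a\in V_b:\int a=0\}$ define $\hat B$ by

$$\langle\hat Ba,a'\rangle=n_1^{-1}\sum_{i,t}\{a(z_{it})-\bar a_i\}a'(z_{it}),$$

where $\bar a_i$ is the unit mean. Its expectation is $Ba=\Pi_b(d_0a-Da)$, where $D$ is the integral operator with bounded kernel $T^{-1}\sum_{s\ne t}f_{st}$. By A3,

$$\langle Ba,a\rangle=\frac1{2T}\sum_{s,t}E\{a(z_{is})-a(z_{it})\}^2\ge\|a\|_2^2/C .$$

Equivalence of norms on each cube gives $\|a\|_\infty\le C\|\Pi_b(d_0a)\|_\infty$. Hence

$$\|a\|_\infty\le C(\|Ba\|_\infty+\|a\|_2)\le C\|Ba\|_\infty .$$

So $B^{-1}$ is bounded in both norms.

Each unit contributes an operator of $L^2$ norm at most $Cb^{-q}$. By the scalar and matrix Bernstein inequalities (Tropp, 2012), on a good event each cube contains at most $Cn_1b^q$ observations and $\|\hat B-B\|_{2\to2}\le n_1^{-c/3}$. The count bound makes $\hat B$ bounded in sup norm. Write

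$$\hat B^{-1}=\sum_{j<k}(I-B^{-1}\hat B)^jB^{-1}+(I-B^{-1}\hat B)^k\hat B^{-1}.$$

For fixed $k$ the sum is bounded in sup norm. For $k$ large enough so is the last term, because $\|a\|_\infty\le Cb^{-q/2}\|a\|_2$ on $V_b$. The right side of the normal equations has sup norm at most $C\max|y_{it}|$, again by the count bound. This proves the first claim in (a). The second follows because $W_b$ reproduces $V_b$ up to a constant.

A linear functional with representer $a\in V_b^0$ has squared weights summing to $n_1^{-1}\langle a,\hat B^{-1}a\rangle$. Point evaluation has $\|a\|_2^2\le Cb^{-q}$, which gives (b).

For (c), take $K$ scalar and put $K_h=h^{-q}K((\cdot-z)/h)$. The representer is $a=\Pi_bK_h-\int K$. In $L^2$, we have $a=K_h+o(h^{-q/2})$. Also $Ba=d_0(z)a+o(h^{-q/2})$, since $d_0$ is continuous and $\|Da\|_\infty\le C\|a\|_1\le C$. The claim follows. □

**Lemma A.2.** *Assume A1–A4 with $\alpha>\beta$, let $h\asymp n^{-1/(2\beta+q)}$, and fix $\Lambda$. Condition on the regressors used in step 1. On a good event, $\tilde m-m=e+e'$, where:*

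- *$e$ is centered, is independent across the cubes of side $\delta$, and has pointwise variance at most $C/(n\delta^q)$;*
- *$\sup_xE\,e'(x)^2\le C(\delta^{2\beta}+b^{2\alpha})$.*

*The constant $C$ does not depend on $\Lambda$.*

**Proof.** Sample I has size of order $n$. Its regression function is $\mu=m+r$, where $r(x)=E(u_i\mid z_{it}=x)$ and $\|r\|_\alpha\le C$ by A4. On a good event its Gram matrix is well conditioned on every $\delta$-cube, and sample II has at most $Cn\delta^q$ observations in each such cube. Hence $\hat\mu-\mu=e+O(\delta^\beta)$, with $e$ as stated.

Since $W_b$ removes the effects,

$$\tilde m-m=(\hat\mu-\mu)-\textstyle\int(\hat\mu-\mu)-\big\{W_b[r(z_{it})]-r+\int r\big\}+W_b[v]-W_b[(\hat\mu-\mu)(z_{it})].$$

The second term has mean square at most $C(\delta^{2\beta}+n^{-1})$. By Lemma A.1, the third and fourth have mean square at most $Cb^{2\alpha}$, because $(n_1b^q)^{-1}\asymp b^{2\alpha}$.

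In the last term, the bias of $\hat\mu$ contributes $O(\delta^\beta)$. If $\omega_{it}$ are the weights of $W_b[\cdot](x)$, the noise $e$ contributes a variance of at most

$$\frac C{n\delta^q}\sum_{Q}\Big(\sum_{z_{it}\in Q}|\omega_{it}|\Big)^2\le C\sum\omega_{it}^2\le Cb^{2\alpha},$$

where $Q$ runs over the $\delta$-cubes. □

The next lemma turns Gaussian limits into exact minimax constants. It is used with the rescaling familiar from Donoho and Low (1992).

**Lemma A.3.** *For every $\epsilon>0$, the white noise model has:*

*(a) an estimator with risk at most $R_*+\epsilon$ on $\mathcal G$ that is a Lipschitz function of finitely many integrals $\int K_jdY$, with $K_j$ bounded and compactly supported;*

*(b) a prior with Bayes risk at least $R_*-\epsilon$, carried by finitely many $g\in\mathcal G\cap C_c^\infty$ with $\int g=0$.*

**Proof.** Let $\mathcal G_M$ consist of the $g\in\mathcal G$ whose derivatives of order less than $\beta$ are bounded by $M$ at the origin. It is compact under locally uniform convergence of these derivatives. Let $R'\le R_*$ be the supremum of the Bayes risks of priors on the sets $\mathcal G_M$.

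Bounded Lipschitz functions of finitely many $\int K_jdY$ form a convex set. They have continuous risks on $\mathcal G_M$, and they are dense in $L^2$ of every law of $Y$. By the minimax theorem (Fan, 1953), one such rule $\phi$, with $|\phi|\le M$, has risk at most $R'+\epsilon$ on $\mathcal G_M$.

To extend it to $\mathcal G$, take an independent white noise $W'$. Then $Y+W'/\epsilon$ and $Y-\epsilon W'$ are independent. Let $\hat\pi$ be the least squares polynomial of degree less than $\beta$ fitted to the former on the unit cube. The derivatives of $g-\hat\pi$ at the origin have all moments bounded, uniformly on $\mathcal G$.

With $a=(1+\epsilon^2)^{1/2}$, apply $\phi$ to $(dY-\epsilon\,dW'-\hat\pi\,dx)/a$, multiply by $a$, and add $\partial^\nu\hat\pi(0)$. The risk on $\mathcal G$ is at most $a^2(R'+\epsilon)+o(1)$ as $M\to\infty$. Averaging over $W'$ gives a Lipschitz rule with no larger risk. This proves $R'=R_*$ and (a).

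For (b), start from a nearly least favorable prior on some $\mathcal G_M$. Let $\chi_A(x)=\chi(\log|x|/\log A)$, where $\chi$ is smooth, takes values in $[0,1]$, equals one on $(-\infty,1]$ and vanishes on $[2,\infty)$. For $|x|\ge1$,

$$|\partial^jg(x)|\le C_M|x|^{\beta-|j|}\quad(|j|<\beta),\qquad|\partial^j\chi_A(x)|\le C|x|^{-|j|}/\log A\quad(j\ne0).$$

Leibniz's rule gives $[\chi_Ag]_\beta\le L+C_M/\log A$. For the term in which $\chi_A$ is not differentiated, use $\log(1+x)\le Cx^{\beta-\lceil\beta\rceil+1}$. Thus $a_A\chi_Ag\in\mathcal G$ for constants $a_A\uparrow1$.

An observation of $a_A\chi_Ag$ can be simulated from an observation of $g$, by multiplying it by $a_A\chi_A$ and adding noise. The transformed prior therefore retains at least $a_A^2$ times the Bayes risk. Now mollify, subtract a wide flat bump to remove the integral, shrink slightly, and pass to a finite net. These operations change $g$ in $L^2$, and change the bounded target, by uniformly small amounts. So they change the Bayes risk by a small amount. □

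We use the lemma in two ways.

**Upper bounds.** Suppose that $h^{-\beta}(\hat\theta_K-\theta_K)$ is uniformly close to $N(0,\int KK')$ in quadratic Wasserstein distance, for the kernels in (a). Apply the Lipschitz rule to $h^{-\beta}\hat\theta_K$ and multiply by $h^{\beta-|\nu|}$. By the Arzelà–Ascoli theorem, $h^{-\beta}m(z+h\,\cdot)$ minus its Taylor polynomial converges locally uniformly, along subsequences, to an element of $\mathcal G$. The class $\mathcal G$ is invariant under adding such polynomials. Hence the maximal risk, divided by $h^{2(\beta-|\nu|)}$, exceeds $R_*+\epsilon$ by an amount that vanishes with the Wasserstein distance as $h\to0$.

**Lower bounds.** Suppose that the likelihood ratios of submodels with $m_g=h^\beta g((\cdot-z)/h)$ converge jointly in law to those of the white noise model, for the finitely many $g$ in (b). Then the Bayes risks converge, and the normalized minimax risk has lower limit at least $R_*-\epsilon$.

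**Proof of Theorem 3.1.** *Preliminaries.* By A4, the conditional law of $(u_i,z_{i,-t})$ given $z_{it}=x$ has a version that is continuous in total variation. It follows that $I_t(x)=E(S_{it}^2\mid z_{it}=x)$ is continuous. Indeed, replace $\ell$ by its truncation $\ell_A$ at level $A$. The resulting quantity is

$$\sup_{|c|\le A}E\{2c\,\ell_A(v_{it})-c^2\mid z_{it}=x\},\qquad c=c(\varepsilon_i,z_{i,-t}),$$

which is Lipschitz in total variation. Its square root differs from $I_t(x)^{1/2}$ by at most $\|\ell-\ell_A\|_{L^2(p)}$.

Let $E_z$ denote expectation under $P$ given $z_{it}=z$. Integration by parts gives $E_z\,\partial c/\partial y_t=E_z\,cS_{it}$ for trigonometric $c$. Taking $c=\sin(\omega y_t)$ with small $\omega$ shows that $I_t>0$, so $\mathcal I_n\asymp n$. The population version of (2.3) is

$$I_t-E_z(c-S_{it})^2-|\lambda|^2/\Lambda .$$

Its maximum is continuous in $m$, and it increases to $I_t$ with $\Lambda$ because trigonometric functions are dense in $L^2$. By Dini's theorem, the convergence is uniform over the compact class A1. So the maximizer $c_t$ satisfies

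$$A_t:=E_z\,\partial c_t/\partial y_t\to I_t,\qquad\operatorname{var}_z(c_t)\to I_t\qquad(\Lambda\to\infty), \tag{A.1}$$

uniformly in $m$.

Fix $\Lambda$ large, and consider any sequence $(m_n,P_n)$ with $d(P_n,P)\to0$. Passing to a subsequence, assume that $m_n$ converges uniformly and that each $n_t/n$ converges. For bounded continuous $c$, the functions $f_t(x)E\{c(u_i,z_{i,-t})\mid z_{it}=x\}$ under $P_n$ are equicontinuous and converge weakly. They therefore converge uniformly.

By the law of large numbers, the coefficients of $\hat c_t$ converge in probability to those of $c_t$ whenever $\lim n_t/n>0$. For every $t$ the penalty keeps them bounded. Consequently

$$\hat{\mathcal I}=\sum_tn_tf_t(z)A_t+o_p(n).$$

*The second term of (2.4).* Constants in this part may depend on $\Lambda$. For a basis function $\psi$, write

$$E\{\psi(o_{it})\mid z_{it}=x\}=F(m(x),x),$$

where $F(a,x)$ is the same expectation with $y_{it}$ replaced by $a+\varepsilon_{it}$. After integrating out $v_i$, the integrand is a bounded function of $(u_i,z_{i,-t})$. So A4 gives $\|\partial_a^jF(a,\cdot)\|_\alpha\le C_j$ for every $j$.

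Let $\pi$ be the Taylor polynomial of $m$ at $z$ of degree less than $\beta$. On the window, $m-\pi=O(h^\beta)$. Expanding $F(\pi(x),x)$ in its first argument around $m(z)$ shows that it is a polynomial of degree less than $\alpha$, up to $O(h^\alpha)$. Since $\alpha>\beta$,

$$F(m(x),x)=\text{polynomial}+\partial_aF(m(z),z)\,(m-\pi)(x)+o(h^\beta). \tag{A.2}$$

Let $\hat K^\perp_{it}$ be the residuals of $K((z_{it}-z)/h)$ in the polynomial regression on $\mathcal S_t$. The inner sum in (2.4) equals $\sum_i\hat K_{it}^\perp\hat c_t(o_{it})$, and the polynomial in (A.2) drops out exactly.

Given $(z_{it})_i$, the sum $\sum_i\hat K^\perp_{it}\psi(o_{it})$ has mean $O(h^\beta|\mathcal S_t|)$. Its fluctuation is sub-Gaussian with variance parameter $O(|\mathcal S_t|)$. Since $h^\beta\asymp(nh^q)^{-1/2}$, the second term of (2.4), divided by $h^\beta$, has bounded fourth moments. The same bounds show that periods with $n_t/n\to0$ are negligible.

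For the other periods, the polynomial regression coefficients of $K$ converge to those of $\Pi K$. With $K^\perp=K-\Pi K$, the second term of (2.4) is therefore

$$\int K^\perp(x)m(z+hx)dx+\frac1{\hat{\mathcal I}h^q}\sum_{i,t}K^\perp\Big(\frac{z_{it}-z}h\Big)\big[c_t(o_{it})-E\{c_t(o_{it})\mid z_{it}\}\big]+o_p(h^\beta).$$

The summands are bounded and independent across units. Two regressors of one unit lie in the window with probability $O(h^{2q})$, so covariances across periods are negligible. The stochastic term is thus asymptotically normal with covariance

$$\frac{\sum_tn_tf_t(z)\operatorname{var}_z(c_t)}{h^q\{\sum_tn_tf_t(z)A_t\}^2}\int K^\perp K^{\perp\prime}. \tag{A.3}$$

*The first term of (2.4).* We have $\|\Pi K\|_\infty\le C\Lambda^{-q}$, so $\|\Pi K\|_1\le C$ and $\|\Pi K\|_2^2\le C\Lambda^{-q}$. By Lemma A.2, on a good event the mean square of $\int\Pi K(x)(\tilde m-m)(z+hx)dx$ is at most

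$$C\big\{(n\Lambda^qh^q)^{-1}+\delta^{2\beta}+b^{2\alpha}\big\}\le Ch^{2\beta}\big\{\Lambda^{-q}+\Lambda^{-2\beta}+o(1)\big\},$$

where (3.1) gives $b^\alpha=o(h^\beta)$.

Set this error to zero off the good event. By (A.1) and (A.3), the law in (3.2) then approaches its limit in quadratic Wasserstein distance, uniformly, as $n\to\infty$ and then $\Lambda\to\infty$. A diagonal argument proves (i). Taking $h=\mathcal I_n^{-1/(2\beta+q)}$ and applying Lemma A.3(a) gives the upper bounds in (ii).

*Lower bound.* Keep $P$ fixed and use the same $h$. Under $m_g$, the outcomes of unit $i$ are shifted by $\vartheta_i=(m_g(z_{it}))_t$. We follow the argument for loss of information in Le Cam and Yang (1988).

If $u_i$ were observed, differentiability in quadratic mean of $p$ would give the likelihood ratio

$$1+\sum_t\vartheta_{it}\ell(v_{it})+r_{1i}+r_{2i},$$

where $E(r_{1i}^2\mid z_i)$ and $E(|r_{2i}|\mid z_i)$ are $o(|\vartheta_i|^2)$ uniformly. To obtain this form, square the expansion of the root likelihood ratio and split its quadratic term at a slowly vanishing level.

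Conditioning on $(\varepsilon_i,z_i)$ preserves both remainder bounds and replaces $\ell(v_{it})$ by $S_{it}$. The likelihood ratio has conditional mean one, and the $S_{it}^2$ are conditionally uniformly integrable. By continuity of $f_t$ and $I_t(\cdot)$, and boundedness of the pair densities,

$$\sum_iE\Big(\sum_t\vartheta_{it}S_{it}\Big)^2\to\|g\|_2^2 .$$

Expanding the logarithm and applying Lindeberg's theorem, the log likelihood ratios converge jointly to $\int g\,dW-\|g\|_2^2/2$. Lemma A.3(b) gives the lower bound for $R_n(0)$, and hence for every $R_n(\eta)$. This part does not use (3.1). □

**Proof of Theorem 3.2.** *A5 implies A4 with $\alpha=\gamma/2$, for a larger constant.* Take $c$ with $Ec^2\le1$, and put $\bar c(w)=E\{c(u_i,z_{i,-t})\mid w_i=w\}$. By conditional independence,

$$G(x):=f(x)E(c\mid z_{it}=x)=E\{\bar c(w_i)f(x\mid w_i)\}.$$

For every integrable $k$, the Cauchy–Schwarz inequality gives

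$$\Big(\int kG\Big)^2\le E\Big\{\int k(x)f(x\mid w_i)dx\Big\}^2=\iint k(x)k(x')f^{(2)}(x,x')\,dx\,dx'. \tag{A.4}$$

In particular, $G$ is bounded.

Now let $k$ be supported on a cube $Q$ of side $l$ and orthogonal to all polynomials of degree less than $\gamma/2$. A monomial in $(x,x')$ of total degree less than $\gamma$ has degree less than $\gamma/2$ in $x$ or in $x'$. Taylor expansion of $f^{(2)}$ therefore bounds (A.4) by $Cl^\gamma\|k\|_1^2$. By duality, $G$ is within $Cl^{\gamma/2}$ in $L^\infty(Q)$ of a polynomial of degree less than $\gamma/2$.

A bounded function with this approximation property on all subcubes has a version with $\|G\|_{\gamma/2}\le C$ (Campanato, 1964). Dividing by $f$, which is bounded below and satisfies $\|f\|_\gamma\le C$, gives A4. Assumption A3 is immediate.

*Upper bounds.* Part (i), including its lower bound, now follows from Theorem 3.1. For (ii), use $\tilde m(z)$ with $\Lambda=1$. By Lemma A.2 its risk is $O(h^{2\beta}+b^{\gamma})$, which is the stated rate.

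For (iii), put $h=(\mathcal I_n^W)^{-1/(2\beta+q)}$. Use $W_b[y]$ with polynomials of degree less than $\beta$ and $b\asymp h/\log n_1$. By Lemma A.1, the vector

$$h^{-\beta}\Big\{\int K(x)W_b[y](z+hx)dx-\theta_K\Big\}$$

is conditionally normal. Along any $P_n\to P$, its mean tends to zero and its covariance tends to $\int KK'$. Apply Lemma A.3(a).

*Lower bounds: construction.* Let $m_g=a\,g((\cdot-z)/h)$, where $g\in C_c^\infty$, $\int g=0$, $a\to0$, $h\to0$ and $n_1a^2h^q\asymp1$. We build effects that conceal $m_g$ from all of the between variation while changing the pair density only at order $a^2$.

Fix a small $\varsigma>0$ and put $\Delta=m_g/\varsigma$. With $\varphi$ the standard normal density, define

$$e(\zeta,x)=\frac{\varphi(\zeta+\Delta(x))}{\varphi(\zeta)},\qquad\bar e_w(\zeta)=\int e(\zeta,x)f(x\mid w)\,dx .$$

For large $n$, we have $\bar e_w\ge1/2$ and $|\bar e_w-1|\le Cah^q\exp|\zeta|$.

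Draw $(w,u)$ as under $P$. Draw $\zeta$ with density $\varphi\bar e_w$, and then draw the regressors independently from $f(x\mid w)e(\zeta,x)/\bar e_w(\zeta)$. Give a singleton the effect $u+\varsigma\zeta$, and a panel unit the effect $u+\varsigma\zeta/T$. This law has the structure in A5 with type $(w,\zeta)$.

Its pair density exceeds that under $P$ by $E\{f(x\mid w)f(x'\mid w)H_w(x,x')\}$, where

$$H_w(x,x')=\int\frac{\{e(\zeta,x)-\bar e_w(\zeta)\}\{e(\zeta,x')-\bar e_w(\zeta)\}}{\bar e_w(\zeta)}\,\varphi(\zeta)\,d\zeta .$$

Derivatives of $H_w$ of order $j$ are $O(a^2h^{-j})$, uniformly in $w$. Hence the pair density changes by

$$O(a^2h^{-\gamma})\quad\text{in }\|\cdot\|_\gamma. \tag{A.5}$$

Given $(w,u,z_{it})$, the variable $\zeta$ is $N(-\Delta(z_{it}),1)$, and the law of $(w,u,z_{it})$ is unchanged. So for small $\varsigma$ and large $n$, the moment bound in A2 holds and the new law is within $\eta$ of $P$. It belongs to $\mathcal P$ whenever (A.5) is small.

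*Lower bounds: the experiment.* For a singleton, $m_g(z_{i0})+\varsigma\zeta$ is $N(0,\varsigma^2)$ given $(w,u,z_{i0})$. The law of the singletons' data therefore does not depend on $g$, however many there are.

For a panel unit, compare the constructed law with the law $Q_g$ under which $(w,u,z_i)$ is distributed as under $P$ and $\zeta$ is conditionally $N(-\sum_t\Delta(z_{it}),1)$. The density ratio is

$$\bar e_w(\zeta)^{1-T}\exp\Big\{\sum_{s<t}\Delta(z_{is})\Delta(z_{it})\Big\}.$$

The chi-squared divergence is thus $O(a^2h^{2q})=o(1/n_1)$, and we may replace the law of the whole panel by $Q_g^{n_1}$.

Under $Q_g$,

$$y_{it}=m_g(z_{it})-\frac1T\sum_sm_g(z_{is})+u_i+\frac{\varsigma\zeta_i'}T+v_{it},$$

where $\zeta'_i$ is an independent standard normal variable. The joint law of the regressors and the unit means $\bar y_i$ is free of $g$. Given these, the deviations $y_{it}-\bar y_i$ form a Gaussian shift experiment. By the law of large numbers, its inner products are

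$$\mathcal I_n^Wa^2h^q\langle g,g'\rangle+o_p(1).$$

For (iii), take $h=(\mathcal I_n^W)^{-1/(2\beta+q)}$ and $a=h^\beta$. Then (A.5) vanishes because $\gamma<2\beta$. The limit is the white noise model, and Lemma A.3(b) applies.

For (ii), take $h=n_1^{-1/(\gamma+q)}$ and $a=\epsilon h^{\gamma/2}$, with $\epsilon$ so small that (A.5) keeps the law in $\mathcal P$. Since $\gamma>2\beta$, the function $m_g$ satisfies A1 for large $n$. Compare $g=0$ with a function having $g(0)\ne0$. The information for distinguishing them is bounded, so $R_n(\eta)$ is at least a constant times $a^2\asymp n_1^{-\gamma/(\gamma+q)}$. The other term of the rate is the lower bound for $R_n(0)$ proved above. □
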